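# The exact price of ideal global filtering on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonparametric regression on the sphere $\mathbb S^d$, $d\ge2$. We ask whether one estimator can match, at every bounded regression function, the $L^p$-risk of the best rotation-equivariant linear estimator. The competitors include every zonal kernel and every choice of needlet levels, with no condition on smoothness, localization or bandwidth. We prove that they can be matched up to a constant factor if and only if $2d/(2d-1)\le p\le4$. For every other $p\in[1,\infty)$ the loss is polynomial, and we determine its exact order.

## 1. Introduction

A global method treats all points of the sphere alike: it multiplies each frequency of the data by a weight and adds up the results. This paper determines how closely the best choice of weights can be imitated under $L^p$ loss.

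Let $d\ge2$ and suppose that we observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ are independent and uniform on $\mathbb S^d$. The errors are i.i.d., independent of the design, centered and sub-Gaussian, with positive variance. The function $f$ is bounded by a known constant, which we take to be $1$. Nothing else is assumed about $f$. Norms $\|\cdot\|_p$ refer to the uniform probability measure, and $p'$ is the conjugate exponent of $p$.

### 1.1. An overview of the literature

Keeping or discarding whole groups of frequencies goes back to Efromovich [12] in $L^2$. Kerkyacharian, Picard and Tribouley [17] extended the idea to $L^p$, using wavelet levels and $U$-statistics. On the sphere, the needlets of Narcowich, Petrushev and Ward [22] have been used for local thresholding [2, 21] and block thresholding [10]. Our starting point is the global thresholding estimator of Durastanti [11]. It selects entire needlet levels in order to reach the rate $n^{-s/(2s+d)}$ on Besov balls without a logarithmic factor.

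Oracle inequalities ask for more than rates, since they compare an estimator with the best member of a family at each single $f$. In $L^2$ they follow from orthogonality; see [25, Chapter 3]. In $L^p$ they are known for bandwidth selection [8, 14] and for model selection in sequence space [18]. Goldenshluger [13] studied arbitrary finite families and showed that, for $p>2$, they cannot in general be aggregated with a small remainder. Adaptation to an unknown convolution filter in discrete time is studied in [15, 16, 23].

### 1.2. Main results

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ and $N_\ell$ its dimension. Let $P_\ell$ be the projection onto $\mathcal H_\ell$, with kernel $P_\ell(x,y)$. A *filter* is a real sequence $\tau$ such that $|\tau|^2:=\sum_\ell N_\ell\tau_\ell^2<\infty$. It defines
$$T_\tau=\sum_{\ell\geq 0}\tau_\ell P_\ell,\qquad K_\tau(x,y)=\sum_{\ell\geq 0}\tau_\ell P_\ell(x,y),\qquad \hat f_\tau=\frac1n\sum_{i=1}^nY_iK_\tau(\cdot,X_i).$$
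The $K_\tau$ are exactly the square-integrable rotation-invariant kernels. In particular, any fixed set of needlet levels, for any window and any scale parameter, gives an estimator $\hat f_\tau$. Define the risk and the *ideal risk* by
$$\mathcal R(\tilde f,f)=\big(\mathrm E\|\tilde f-f\|_p^p\big)^{1/p},\qquad \mathcal I(f)=\inf_\tau\mathcal R(\hat f_\tau,f).$$
Both depend on $n$ and $p$. Set
$$\gamma=\begin{cases}\dfrac{2}{1+2d/p'},&1\le p<\dfrac{2d}{2d-1},\\[2mm] 1,&\dfrac{2d}{2d-1}\le p\le4,\\[2mm] 2-\dfrac4p,&4<p<\infty.\end{cases}$$
Throughout, the positive constants $c,C$ depend only on $d$, $p$ and the law of the errors.

**Theorem 1.1.** *For each $p\in[1,\infty)$ there is an estimator $\hat f_n$ such that, for all $n$ and all $f$ with $\|f\|_\infty\le1$,*
$$\sqrt n\,\mathcal R(\hat f_n,f)\le C\big(1+\sqrt n\,\mathcal I(f)\big)^\gamma .$$

This order cannot be improved.

**Theorem 1.2.** *Let $p\in[1,\infty)$ and let the errors be standard Gaussian. For all sufficiently large $R$, all $n\ge R^{10d}$ and every estimator $\tilde f$, there is an $f$ with $\|f\|_\infty\le1$ such that*
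$$\sqrt n\,\mathcal I(f)\le R\qquad\text{and}\qquad\sqrt n\,\mathcal R(\tilde f,f)\ge cR^\gamma .$$

**Corollary 1.3.** *(i) Let the errors be standard Gaussian. An estimator satisfying $\mathcal R(\hat f_n,f)\le C(\mathcal I(f)+n^{-1/2})$ for all $n$ and all $\|f\|_\infty\le1$ exists if and only if*
$$\frac{2d}{2d-1}\le p\le4. \tag{1.1}$$
*(ii) Assume (1.1), with any errors as above. For every rotation-invariant class $\mathcal K$ of functions bounded by $1$,*
$$\sup_{f\in\mathcal K}\mathcal R(\hat f_n,f)\le C\Big\{\inf_{K\in L^2(\mathbb S^d\times\mathbb S^d)}\ \sup_{f\in\mathcal K}\mathcal R\Big(\frac1n\sum_iY_iK(\cdot,X_i),f\Big)+\frac1{\sqrt n}\Big\}.$$
*Neither $\hat f_n$ nor $C$ depends on $\mathcal K$.*

On $\mathbb S^2$ the range (1.1) is $4/3\le p\le4$. Outside (1.1), the choice $R=n^{1/(10d)}$ shows that a power of $n$ is lost.

### 1.3. Comparison with other results

In the range (1.1), Theorem 1.1 gives the rates of [11] for all $s>0$. It also gives adaptivity on every other invariant class where linear estimators are rate-optimal. Outside that range, Besov rates remain attainable, because they require only a small family of filters.

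The case $p=2$ is essentially classical: one thresholds each $\mathcal H_\ell$ as a block, as in [12]. For $p\ne2$, the Goldenshluger–Lepski inequality [14] carries the factor $1+3\|K\|_1$ and requires a uniform majorant of the noise over the family. Neither is available for the family of all filters. The bounds of [15, 16, 23] concern pointwise and quadratic losses, and lose a logarithm and a power of the normalized size of the filter. We know of no earlier $L^p$ inequality, $p\neq2$, against all filters, and of no earlier occurrence of the range (1.1) in this problem.

Both endpoints come from the action of a filter with small weights on the residual $f-T_\tau f$. For $p>4$, such a filter can focus a flat, oscillating residual into a peak that is large in $L^p$ but too weak to detect. For $p<2d/(2d-1)$, it can spread a peak into a zonal function with too many degrees of freedom to be learned.

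Our estimator establishes what is statistically possible, and we make no claim of computational efficiency. Unlike the rule in [11], it uses the bound on $f$ and a bound on the sub-Gaussian parameter.

### 1.4. Plan of the paper

Section 2 collects tools from harmonic analysis and states an entropy bound for the filtered versions of a function. Section 3 constructs the estimator. Section 4 gives two examples, and Section 5 contains the proofs.

## 2. Preliminaries

### 2.1. Harmonic analysis on $\mathbb S^d$ and zonal filters

We refer to [7] and [24, §7.33] for the facts below. One has $N_\ell\approx(1+\ell)^{d-1}$ and $N_\ell\ge2\ell+1$. Hence, writing $N(\Lambda)=\sum_{\ell\in\Lambda}N_\ell$,
$$\#\Lambda\le N(\Lambda)^{1/2}. \tag{2.1}$$
The addition formula reads $P_\ell(x,y)=N_\ell G_\ell(x\cdot y)$, where the Gegenbauer polynomial $G_\ell$ satisfies $|G_\ell|\le G_\ell(1)=1$ and
$$1-G_\ell(\cos\vartheta)\le\ell^2\vartheta^2/2,\qquad |G_\ell(\cos\vartheta)|\le C(\ell\sin\vartheta)^{-(d-1)/2}. \tag{2.2}$$
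The functions $\zeta_{\ell,x}=N_\ell^{-1/2}P_\ell(x,\cdot)$ have unit norm, and $\langle\zeta_{\ell,x},\zeta_{\ell,y}\rangle=G_\ell(x\cdot y)$. Since $\|K_\tau(x,\cdot)\|_2=|\tau|$,
$$\|T_\tau g\|_\infty\le|\tau|\,\|g\|_2,\qquad\|T_\tau g\|_2\le|\tau|\,\|g\|_1. \tag{2.3}$$
A polynomial $h$ of degree at most $L$, $L\ge1$, satisfies Nikolskii's inequality, with a constant independent of $q\ge1$:
$$\|h\|_\infty\le CL^{d/q}\|h\|_q. \tag{2.4}$$
Finally, for $1\le p\le2$ and $m=\max(2,p'/d)$,
$$\big\|\big(N_\ell^{-1/2}\|P_\ell g\|_2\big)_{\ell\ge0}\big\|_{\ell^m}\le C\|g\|_p. \tag{2.5}$$
For $p=1$ this follows from (2.3), with $C=1$. For $p=2d/(2d-1)$ it is dual to the Sobolev embedding $H^{(d-1)/2}\subset L^{2d}$ [4]. The other cases follow by Riesz–Thorin interpolation and Hölder's inequality.

### 2.2. Metric entropy on the sphere

Let $H(\mathcal F,\delta)$ be the logarithm of the least number of sets of diameter at most $\delta$ that cover $\mathcal F$. We write $H_q$ when the metric is that of $L^q$. The Euclidean norm of a sequence is $\|\cdot\|$. We use four standard bounds.

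* **(E1)** A ball of radius $B$ in a $k$-dimensional normed space has $H\le k\log(1+4B/\delta)$.
* **(E2)** An ellipsoid in Hilbert space whose semi-axes have $\ell^m$-norm at most $B$, $2\le m<\infty$, has $H\le C_m(B/\delta)^m$; see [6].
* **(E3)** The image of the Euclidean unit ball under a linear map $U$ into a normed space has $H\le C(\mathrm E\|UZ\|/\delta)^2$, with $Z$ standard Gaussian. This is the dual Sudakov inequality [19, §3.3].
* **(E4)** The absolutely convex hull of $k$ functions of $L^q$-norm at most $B$, $q\ge2$, has $H_q\le Cq(B/\delta)^2\log(2k)$. This is Maurey's lemma; see [5].

For a spherical polynomial $g$, put
$$v_g(x)=\big(\langle g,\zeta_{\ell,x}\rangle\big)_\ell=\big(N_\ell^{-1/2}P_\ell g(x)\big)_\ell,\qquad\Gamma_g(x,y)=\langle v_g(x),v_g(y)\rangle .$$
Then $\|v_g(x)\|\le\|g\|_2$. The filtered versions of $g$ form the compact convex set
$$\mathcal U(g)=\{T_\tau g:|\tau|\le1\}=\{\langle\theta,v_g(\cdot)\rangle:\|\theta\|\le1\}.$$

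**Lemma 2.1.** *Let $\beta=2-1/(32d)$. For every spherical polynomial $g$, of any degree, and every $\delta>0$,*
$$H_\infty(\mathcal U(g),\delta)\le C(\|g\|_2/\delta)^\beta .$$

The strict inequality $\beta<2$ is what allows us to reach $p=4$ without a logarithm.

## 3. Global filtering with spherical harmonics

### 3.1. The regression model

Put $\sigma=n^{-1/2}$ and $f_\ell=P_\ell f$. For $S\ge1$, let $\mathcal C(S)$ be the set of $f$ with $\|f\|_\infty\le1$ for which some filter satisfies
$$|\tau|\le S,\qquad\|f-T_\tau f\|_p\le\sigma S. \tag{3.1}$$

**Lemma 3.1.** *Every $f$ with $\|f\|_\infty\le1$ belongs to $\mathcal C(S)$ with $S=C(1+\sqrt n\,\mathcal I(f))$.*

### 3.2. The observational noise

We divide the sample into four disjoint blocks of size $\lfloor n/4\rfloor$. The following notation and bounds apply to any one block, and also to the whole sample.

Let $\hat\mu(\varphi)$ be the average of the $Y_i\varphi(X_i)$, and put $\nu(\varphi)=\hat\mu(\varphi)-\int f\varphi$. The empirical multipoles and their errors are
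$$y_\ell(x)=\hat\mu(P_\ell(x,\cdot)),\qquad\xi_\ell=y_\ell-f_\ell,\qquad\xi_\tau=\sum_\ell\tau_\ell\xi_\ell .$$
Bernstein's inequality gives, with probability at least $1-2e^{-z}$,
$$|\nu(\varphi)|\le C\big(\|\varphi\|_2\sqrt{z/n}+\|\varphi\|_\infty z/n\big). \tag{3.2}$$

**Lemma 3.2.** *Let $\tau$ be supported on a finite set $\Lambda$. For $q\ge2$ and $x\in\mathbb S^d$,*
$$(\mathrm E|\xi_\tau(x)|^q)^{1/q}\le C_q\sigma|\tau|\big(1+\sqrt{N(\Lambda)/n}\big),\qquad(\mathrm E\|\xi_\tau\|_2^q)^{1/q}\le C_q\sigma|\tau|. \tag{3.3}$$
*Moreover, there is a constant $\kappa\ge1$ with the following property. For $2\le R\le\sqrt n/2$ and $N_\ell^*=\max(N_\ell,\sqrt R)$, the event*
$$\Omega_R=\big\{\|\xi_\ell\|_2\le\kappa\sigma\sqrt{N_\ell^*}\ \text{ for all }\ell\le R^{4d}\big\}$$
*has probability at least $1-Ce^{-c\sqrt R}$.*

In particular,
$$\mathcal I(f)\le\|f-T_\tau f\|_p+C\sigma|\tau|\qquad\text{whenever }N(\operatorname{supp}\tau)\le n. \tag{3.4}$$

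### 3.3. The selection rule

Part (a) below is the minimum distance method of [8, 13]. Part (b) uses new test functions, which look at the candidates more coarsely where their difference is larger.

**Proposition 3.3.** *Let $\mathcal F$ be a fixed finite set of functions bounded by $1$. Let $R\ge1$, $r=\sigma R$ and $1\le p\le4$. There is a rule, using only $\mathcal F$, $r$, $p$ and one block of data, that selects $\hat u\in\mathcal F$ with*
$$\|\hat u-f\|_p\le C_A\big(\min_{u\in\mathcal F}\|u-f\|_p+r\big)$$
*in each of the following cases.*

*(a) If $p\le2$ and $\log\#\mathcal F\le AR^2$, the bound holds with probability at least $1-2e^{-R^2}$.*

*(b) If $p>2$ and, for some $D\in[1,R]$, one has $H_\infty(\mathcal F,\delta r)\le A(D/\delta)^\beta$ for all $\delta\ge1/4$, the bound holds with probability at least $1-4e^{-R^2/D^2}$.*

### 3.4. The estimation procedure

For each $R\in\{2,4,8,\dots\}$ we build an estimator $\hat f^{(R)}$. Put $r=\sigma R$ and $\rho=\sigma R^\gamma$. If $R>\sqrt n/2$, set $\hat f^{(R)}=0$.

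Otherwise let $y_\ell$, $y_\ell'$, $y_\ell''$ be the empirical multipoles of the first three blocks. The fourth block is reserved for Proposition 3.3. To *clip* a function is to project its values onto $[-1,1]$, which never increases its pointwise distance from $f$. All choices below involve finite-dimensional parameters and can be made measurably.

**The case $p\le2$.** Let
$$\mathcal G_R=\Big\{\sum_{\ell\le R^{4d}}t_\ell y_\ell:\ |t|\le R,\ \ |1-t_\ell|\,\|y_\ell\|_2\le3\kappa r\sqrt{N_\ell^*}\ \text{ for all }\ell\le R^{4d}\Big\},$$
or $\{0\}$ if this set is empty. Take a maximal subset whose mutual $L^2$-distances exceed $(5+2\kappa)\rho$, and clip its elements. This gives a finite set $\mathcal F_R$. Select $\hat f^{(R)}\in\mathcal F_R$ by Proposition 3.3, with $R^\gamma$ in place of $R$.

**The case $p>2$.** Define
$$\mathcal L=\{\ell:N_\ell\le\min(R^4,n)\},\qquad\mathcal L_1=\{\ell\in\mathcal L:\ell\le R^{5/d}\},$$
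$$\mathcal A=\{\ell\in\mathcal L:\|y_\ell\|_2>2\kappa\sigma\sqrt{N_\ell^*}\}.$$
Put $a_\ell=\|y_\ell\|_2$ on $\mathcal A$ and $a_\ell=\sigma\sqrt{N_\ell}$ on $\mathcal L\setminus\mathcal A$, so that always $a_\ell\ge\sigma\sqrt{N_\ell}$. Let
$$\hat\Gamma(x,y)=\sum_{\ell\in\mathcal L_1}a_\ell^{-2}\,y'_\ell(x)\,y''_\ell(y).$$
As in the $U$-statistics of [11, 17], the use of independent factors removes the bias of the product. Let $\tilde g$ be an element of $\bigoplus_{\ell\in\mathcal L_1}\mathcal H_\ell$ of least $L^2$-norm subject to
$$\|\Gamma_{\tilde g}-\hat\Gamma\|_\infty\le\tfrac12R^{15/8}. \tag{3.5}$$
If there is none, or if $n\le R^{31/8}$, set $\tilde g=0$.

With $\lambda=rR^{15/16}$ and $\operatorname{soft}(t)=\operatorname{sgn}(t)(|t|-\lambda)_+$, define
$$\mathcal G_R=\Big\{\sum_{\ell\in\mathcal A}y_\ell+r\sum_{\ell\in\mathcal L}\theta_\ell\frac{y_\ell}{a_\ell}+\operatorname{soft}(ru):\ \|\theta\|\le1,\ \|\theta\|_{\ell^1}\le2R^{31/32},\ u\in\mathcal U(\tilde g)\Big\}.$$
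The first term is a global thresholding estimator, with single degrees in place of needlet levels. The second corrects its weights. The third restores the high peaks produced by many tiny weights.

Let $\mathcal F_R$ consist of the clipped elements of a finite $r$-net of $\mathcal G_R$ in the uniform norm, taken inside $\mathcal G_R$. Select $\hat f^{(R)}\in\mathcal F_R$ by Proposition 3.3, with exponent $\min(p,4)$.

**Proposition 3.4.** *There is a constant $C_0\ge2$, depending only on $d$, $p$ and a bound on the sub-Gaussian parameter, such that for $f\in\mathcal C(S)$ and $R\ge S$,*
$$\Pr\big(\|\hat f^{(R)}-f\|_p>C_0\sigma R^\gamma\big)\le C(S/R)^{2p+1}.$$

Finally we apply Lepski's method [20]. Let $\hat R$ be the least dyadic $R$ such that
$$\|\hat f^{(R)}-\hat f^{(R')}\|_p\le2C_0\sigma R'^{\,\gamma}\qquad\text{for all dyadic }R'>R,$$
and set $\hat f_n=\hat f^{(\hat R)}$.

## 4. Examples

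Assume (1.1).

**Example 4.1.** Let $f$ be bounded by $1$ and lie in a ball of the Besov space $\mathcal B^s_{p,q}$, $s>0$. A needlet partial sum of degree $L$ has bias $O(L^{-s})$ and $|\tau|\le CL^{d/2}$; see [22]. Taking $L\approx n^{1/(2s+d)}$ in (3.4) gives $\mathcal R(\hat f_n,f)=O(n^{-s/(2s+d)})$, uniformly over the ball.

**Example 4.2.** Let the spectrum of $f$ lie in an unknown nonempty set $\Lambda$ with $N(\Lambda)\le n$. The filter $\mathbf 1_\Lambda$ gives $\mathcal R(\hat f_n,f)\le C\sqrt{N(\Lambda)/n}$, so ignorance of $\Lambda$ costs only a constant. For a single degree $\ell$ the squared risk is $O(\ell^{d-1}/n)$. By contrast, keeping a needlet level that contains $\ell$ incurs a variance of order $\ell^d/n$.

## 5. Proofs

### 5.1. Proofs of the main results

**Proof of Theorem 1.1.** Take $S$ from Lemma 3.1. Let $\tilde R$ be the least dyadic $R\ge S$ such that $\|\hat f^{(R')}-f\|_p\le C_0\sigma R'^{\,\gamma}$ for all dyadic $R'\ge R$. Then $\hat R\le\tilde R$, and so $\|\hat f_n-f\|_p\le3C_0\sigma\tilde R^\gamma$. Proposition 3.4 gives $\Pr(\tilde R>R)\le C(S/R)^{2p+1}$ for dyadic $R\ge S$. Since $\gamma\le2$, it follows that $\mathrm E\tilde R^{\gamma p}\le CS^{\gamma p}$. ∎

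**Proof of Proposition 3.4.** The claim is immediate for $R>\sqrt n/2$, so assume $R\le\sqrt n/2$. Call an event *likely* if its complement has probability at most $C(S/R)^{2p+1}$. We may assume that $R/S$, and hence $R$, exceeds any given constant. We work on the likely event $\Omega_R$ of the first block.

Fix $\tau$ satisfying (3.1) and put $b=f-T_\tau f$, so that $P_\ell b=(1-\tau_\ell)f_\ell$. If $|\tau_\ell|\le1/2$ on a set $\Lambda$, then
$$\sum_{\ell\in\Lambda}\tau_\ell f_\ell=T_{\bar\tau}b,\qquad\bar\tau_\ell=\frac{\tau_\ell\mathbf 1_\Lambda(\ell)}{1-\tau_\ell},\qquad|\bar\tau_\ell|\le2|\tau_\ell|. \tag{5.1}$$

**The case $p\le2$.** Put $L=R^{4d}$.

*Step 1: a good candidate.* The function $u^*=\sum_{\ell\le L}\tau_\ell y_\ell$ belongs to $\mathcal G_R$. Indeed, by (2.3),
$$|1-\tau_\ell|\,\|y_\ell\|_2\le\|P_\ell b\|_2+(1+R)\|\xi_\ell\|_2\le3\kappa r\sqrt{N^*_\ell}.$$
For $\ell>L$ we have $|\tau_\ell|\le RL^{-1/2}\le1/2$. Apply (5.1) to these degrees. The operator $T_{\bar\tau}$ has norm at most $2R$ from $L^1$ to $L^2$, and at most $2RL^{-1/2}$ on $L^2$. By interpolation, and since $\gamma\ge2-4d/p'$,
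$$\|T_{\bar\tau}b\|_2\le CRL^{-1/p'}r=C\sigma R^{2-4d/p'}\le C\rho.$$
By (3.3) and Markov's inequality, it is likely that $\|\sum_{\ell\le L}\tau_\ell\xi_\ell\|_2\le r$. In that case $\|u^*-f\|_p\le C\rho$.

*Step 2: entropy.* Let $\Lambda=\{\ell\le L:|\tau_\ell|>1/2\text{ or }N_\ell\le\sqrt R\}$. Then $\sum_\Lambda N^*_\ell\le5R^2$, and $\#\Lambda\le3R$ by (2.1). Split an element of $\mathcal G_R$ as
$$\sum_{\ell\in\Lambda}t_\ell y_\ell+\sum_{\ell\notin\Lambda}t_\ell\xi_\ell+\sum_{\ell\notin\Lambda}t_\ell f_\ell .$$

The first sum lies in a ball of radius $CRr$ and dimension at most $3R$. By (E1), its entropy at scale $\rho$ is at most $CR\log R$. The second sum has $L^2$-norm at most $\kappa r$.

The third sum lies in an ellipsoid with semi-axes at most $2RN_\ell^{-1/2}\|P_\ell b\|_2$. If $p=1$, its diameter is at most $4Rr=4\rho$. If $p>1$, note that $\gamma=2m/(m+2)$ with $m$ as in (2.5). By (2.5) and (E2), its entropy at scale $\rho$ is at most $C(Rr/\rho)^m=CR^{2\gamma}$.

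Therefore $\log\#\mathcal F_R\le H_2(\mathcal G_R,(5+2\kappa)\rho)\le CR^{2\gamma}$. By Step 1, $\mathcal F_R$ contains a function within $C\rho$ of $f$ in $L^p$. Proposition 3.3(a) concludes this case.

**The case $p>2$.** Now $\|b\|_2\le\sigma S$. Put $D=S+R^{127/128}$, so that $D\le R$.

*Step 1: the threshold.* Define
$$g=\sum_{\ell\in\mathcal L}\sqrt{N_\ell}\,f_\ell/a_\ell,$$
and let $g_1$ be the same sum over $\mathcal L_1$. Thus $v_g(x)=(f_\ell(x)/a_\ell)_{\ell\in\mathcal L}$.

For $\ell\in\mathcal A$ we have $\|\xi_\ell\|_2\le a_\ell/2$, and hence
$$\kappa\sigma\sqrt{N^*_\ell}\le a_\ell/2\le\|f_\ell\|_2\le3a_\ell/2. \tag{5.2}$$
For $\ell\in\mathcal L\setminus\mathcal A$ we have $\|f_\ell\|_2\le3\kappa\sigma\sqrt{N^*_\ell}$. In both cases $\|P_\ell g\|_2^2\le C\min(N^*_\ell,\sigma^{-2}\|f_\ell\|_2^2)$.

Separate the degrees with $N_\ell\le\sqrt R$, those with $|\tau_\ell|>1/2$, and the rest. This gives
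$$\sum_\ell\min(N_\ell^*,\sigma^{-2}\|f_\ell\|_2^2)\le R+4|\tau|^2+4\sigma^{-2}\|b\|_2^2\le R+8S^2.$$
Consequently
$$\|g_1\|_2\le\|g\|_2\le CD,\qquad\#\mathcal A\le N(\mathcal A)^{1/2}\le R. \tag{5.3}$$

*Step 2: the kernel $\hat\Gamma$.* Suppose that $n>R^{31/8}$, and condition on the first block. Put $v=v_{g_1}$ and $Z'(x)=((y'_\ell(x)-f_\ell(x))/a_\ell)_{\ell\in\mathcal L_1}$, and define $Z''$ likewise. Then
$$(\hat\Gamma-\Gamma_{g_1})(x,y)=\langle v(x)+Z'(x),Z''(y)\rangle+\langle Z'(x),v(y)\rangle .$$

For a fixed vector $w$, the filter $(w_\ell/a_\ell)$ has norm at most $\|w\|/\sigma$. Also $N(\mathcal L_1)/n\le CR^{5-31/8}=CR^{9/8}$. So (3.3) gives
$$(\mathrm E|\langle w,Z'(x)\rangle|^q)^{1/q}\le C_qR^{9/16}\|w\|,$$
and the same holds for $Z''$. Applying (3.3) to each coordinate, where $N_\ell\le n$, gives
$$(\mathrm E\|Z'(x)\|^q)^{1/q}\le C_q(\#\mathcal L_1)^{1/2}\le C_qR^{5/4}.$$
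Since $\|v\|\le CR$ and $Z',Z''$ are independent, we obtain $\mathrm E|(\hat\Gamma-\Gamma_{g_1})(x,y)|^q\le C_qR^{29q/16}$. Using (2.4) in each variable,
$$\Pr\big(\|\hat\Gamma-\Gamma_{g_1}\|_\infty>\tfrac12R^{15/8}\big)\le C_qR^{10-q/16}.$$
Taking $q$ large, it is therefore likely that $g_1$ satisfies the constraint (3.5). In that case
$$\|\tilde g\|_2\le CD,\qquad\|\Gamma_{\tilde g}-\Gamma_{g_1}\|_\infty\le R^{15/8}. \tag{5.4}$$
The first bound also holds, trivially, when $n\le R^{31/8}$.

For a signed measure $\mu$ and a polynomial $h$,
$$\sup_{u\in\mathcal U(h)}\int u\,d\mu=\Big\|\int v_h\,d\mu\Big\|=\Big(\iint\Gamma_h\,d\mu\,d\mu\Big)^{1/2}.$$
If $\mu$ has total variation at most $1$, these suprema for $h=g_1$ and $h=\tilde g$ differ by at most $R^{15/16}$, by (5.4). The Hahn–Banach theorem then gives
$$\operatorname{dist}_\infty\big(u,\mathcal U(\tilde g)\big)\le R^{15/16}\qquad\text{for all }u\in\mathcal U(g_1). \tag{5.5}$$

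*Step 3: entropy.* The set $\mathcal L$ has at most $R^4$ elements, all smaller than $R^4$. By (3.3) with large $q$, (2.4) and a union bound, it is likely that
$$\max_{\ell\in\mathcal L}\|\xi_\ell/a_\ell\|_\infty\le\max_{\ell\in\mathcal L}\frac{\|\xi_\ell\|_\infty}{\sigma\sqrt{N_\ell}}\le R^{1/128}.$$
Let $\mathcal Z=\{\sum_{\mathcal L}\theta_\ell\xi_\ell/a_\ell:\|\theta\|_{\ell^1}\le2R^{31/32}\}$. For $q=\log R$, (2.4) shows that the $L^q$ and uniform norms are equivalent on its span, with constants independent of $R$. So (E4) gives, for $\delta\ge1/12$,
$$H_\infty(\mathcal Z,\delta)\le C(\log R)^2R^{125/64}\delta^{-2}\le CR^{63/32}\delta^{-2}\le C(D/\delta)^\beta .$$
The last step uses $\beta\ge127/64$ and $\frac{127}{128}\cdot\frac{127}{64}>\frac{63}{32}$.

The set $\mathcal G_R$ is contained in a translate of $r\,\mathcal U(g)+r\mathcal Z+\operatorname{soft}(r\,\mathcal U(\tilde g))$. Soft thresholding and clipping are $1$-Lipschitz. Hence Lemma 2.1, (5.3) and (5.4) yield
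$$H_\infty(\mathcal F_R,\delta r)\le C(D/\delta)^\beta\qquad(\delta\ge1/4). \tag{5.6}$$
An entropy smaller than $\log2$ is zero, so the uniform diameter of $\mathcal F_R$ is at most $CDr$.

*Step 4: a good candidate.* Put $\eta=\max(1/R,r)\le1/2$. Partition the degrees into
$$\Lambda_0=\{\ell:|\tau_\ell|\le\eta\},\qquad\Lambda_1=\{\ell\le R^{5/d}:\eta<|\tau_\ell|\le R^{-15/16}\},$$
and the remaining set $\Lambda_2$. With $u_i=\sum_{\Lambda_i}\tau_\ell f_\ell$ we have $f=b+u_0+u_1+u_2$. Moreover,
$$N(\Lambda_1\cup\Lambda_2)\le R^2/\eta^2=\min(R^4,n),$$
so $\Lambda_1\subset\mathcal L_1$ and $\Lambda_2\subset\mathcal L$.

*The part $u_0$ can be discarded.* By (5.1) and (2.3), $\|u_0\|_2\le2\eta r$ and $\|u_0\|_\infty\le2Rr$. Thus $e_0=\min(|u_0|,2)$ satisfies
$$\|e_0\|_\infty\le2\min(Rr,1)=2r/\eta,\qquad\|e_0\|_4^4\le\|e_0\|_\infty^2\|e_0\|_2^2\le16r^4.$$

*The part $u_1$ is recovered by the third term of $\mathcal G_R$.* If $\Lambda_1$ is empty, take $u=0$ below. Otherwise $r<R^{-15/16}$, that is, $n>R^{31/8}$. By (5.2), and because $|\tau_\ell|\le|1-\tau_\ell|$ on $\Lambda_1$,
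$$\sum_{\ell\in\Lambda_1}\tau_\ell^2a_\ell^2\le\sigma^2|\tau|^2+4\|b\|_2^2\le r^2.$$
So $u_1\in r\,\mathcal U(g_1)$, and (5.5) provides $u\in\mathcal U(\tilde g)$ with $\|ru-u_1\|_\infty\le\lambda$. As in [9], $\operatorname{soft}(ru)$ then lies pointwise between $0$ and $u_1$. Hence
$$e_1:=|\operatorname{soft}(ru)-u_1|\le\min(|u_1|,2\lambda).$$
By (5.1), $\|u_1\|_2\le2R^{-15/16}r$. Therefore $\|e_1\|_4^4\le4\lambda^2\|u_1\|_2^2\le16r^4$.

*The part $u_2$ is recovered by the first two terms.* Let $t=\tau\mathbf 1_{\Lambda_2}$, and define $\theta$ by $r\theta_\ell=a_\ell(t_\ell-\mathbf 1_{\mathcal A}(\ell))$. Then
$$\sum_{\mathcal A}y_\ell+r\sum_{\mathcal L}\theta_\ell y_\ell/a_\ell=u_2+\xi_t.$$
We have $|1-t_\ell|\le2|1-\tau_\ell|$ for every $\ell$. So (5.2) gives
$$r^2\|\theta\|^2\le16\|b\|_2^2+\sigma^2|\tau|^2\le r^2.$$
By (2.1), at most $R^{31/16}$ degrees have $|\tau_\ell|>R^{-15/16}$. The other degrees in $\Lambda_2$ exceed $R^{5/d}$, so they have $N_\ell\ge cR^{5/2}$, and there are at most $CR^{3/2}$ of them. Together with (5.3), this shows that $\theta$ has at most $4R^{31/16}$ nonzero entries. Thus $\|\theta\|_{\ell^1}\le2R^{31/32}$. Finally, since $N(\Lambda_2)\le n$, (3.3) with $q=2p+1$ shows that $\|\xi_t\|_p\le r$ is likely.

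We have shown that $u_2+\xi_t+\operatorname{soft}(ru)\in\mathcal G_R$. Hence some $u^*\in\mathcal F_R$ satisfies
$$|u^*-f|\le r+|b|+|\xi_t|+e,\qquad\|e\|_4\le4r,\qquad\|e\|_\infty\le4Rr, \tag{5.7}$$
where $e=e_0+e_1$.

*Step 5: conclusion.* Since $R/D\ge\frac12(R/S)^{1/128}$, the event in Proposition 3.3(b) is likely. On it, (5.6) and (5.7) give $\|\hat f^{(R)}-f\|_{\min(p,4)}\le Cr$. This settles $p\le4$.

For $p>4$, both $\hat f^{(R)}-u^*$ and $e$ have $L^4$-norm at most $Cr$ and uniform norm at most $CRr$. Their $L^p$-norms are therefore at most $CrR^{1-4/p}=C\sigma R^\gamma$. By (5.7), the same bound holds for $\hat f^{(R)}-f$. ∎

**Proof of Theorem 1.2.** The Kullback divergence between the samples generated by $f$ and $f'$ is $\frac n2\|f-f'\|_2^2$. For each large integer $L$, we construct a number $S=S(L)$ and finitely many functions with $\sqrt n\,\mathcal I(f)\le CS$, on which every estimator has maximal risk at least $c\sigma S^\gamma$.

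It then suffices to take the largest $L$ with $CS\le R$, where $C\ge1$. In all cases $S$ is comparable to a power of $L$, $L\le S^4$, and $\|f\|_\infty\le C\sigma SL^d$. So $n\ge R^{10d}$ ensures that $\|f\|_\infty\le1$ and that (3.4) applies to filters of degree at most $2L$.

Fix a pole $x_0$ and write $\zeta_\ell=\zeta_{\ell,x_0}$. By (2.2), the $\zeta_\ell$ are bounded in $L^q$ for some $q>2$. Hence $\|\zeta_\ell\|_1\ge c$, by Hölder's inequality. For signs $\omega_\ell=\pm1$, put $h_\omega=\sum_{L<\ell\le2L}\omega_\ell\zeta_\ell$. Khintchine's inequality gives
$$\mathrm E_\omega\|h_\omega\|_1\ge c\int\Big(\sum_{L<\ell\le2L}\zeta_\ell^2\Big)^{1/2}\ge cL^{-1/2}\sum_{L<\ell\le2L}\|\zeta_\ell\|_1\ge c\sqrt L. \tag{5.8}$$
In the next two cases the filters vanish outside $L<\ell\le2L$.

*The case $p>4$.* Choose $\omega$ with $\|h_\omega\|_1\ge c\sqrt L$, and let $b=\operatorname{sgn}h_\omega$. This function is zonal, so $b=\sum b_\ell\zeta_\ell$, with
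$$\sum_\ell b_\ell^2\le1,\qquad\sum_{L<\ell\le2L}|b_\ell|\ge\langle b,h_\omega\rangle\ge c\sqrt L.$$
Put
$$S=L^{d/4},\qquad h=\sum_{L<\ell\le2L}|b_\ell|\zeta_\ell,\qquad f^0=\sigma Sb,\qquad f^1=f^0+\sigma h.$$

The zero filter gives $\mathcal I(f^0)\le\sigma S$. For $f^1$, take $\tau_\ell=|b_\ell|/(Sb_\ell+|b_\ell|)$, with $0/0=0$. Then $f^1-T_\tau f^1=f^0$. Also $|\tau_\ell|\le2/S$, so $|\tau|\le CL^{d/2}/S=CS$. By (3.4), $\mathcal I(f^1)\le C\sigma S$.

The divergence between $f^0$ and $f^1$ is at most $1/2$. On the other hand, (2.4) gives
$$\|h\|_p\ge cL^{-d/p}h(x_0)\ge cL^{d/2-d/p}=cS^\gamma .$$
Le Cam's two-point bound [25, Chapter 2] concludes this case.

*The case $p<2d/(2d-1)$.* Let $a$ be a smooth function supported in $[1/2,4]$ and equal to $1$ on $[1,2]$. The needlet kernel $\Psi=\sum_\ell a(\ell/L)\sqrt{N_\ell}\,\zeta_\ell$ satisfies $\|\Psi\|_p\le CL^{d/p'}$; see [22]. Define $S$ by $S^2=L^{1/2+d/p'}$, so that $S^\gamma=\sqrt L$. Put $B=SL^{-d/p'}\ge1$. For $\alpha\in(0,1]$, set
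$$f^\omega=\sigma(B\Psi+\alpha h_\omega),\qquad\tau_\ell=\frac{\alpha\omega_\ell}{B\sqrt{N_\ell}+\alpha\omega_\ell}.$$
Then $f^\omega-T_\tau f^\omega=\sigma B\Psi$ and $|\tau|\le2\sqrt L/B=2S$. Thus $\mathcal I(f^\omega)\le C\sigma S$ for every $\omega$.

For fixed $\omega'$, the map $\omega\mapsto\|h_\omega-h_{\omega'}\|_1$ is convex and $1$-Lipschitz for the Euclidean norm. By symmetry and (5.8), its mean is at least $c\sqrt L$. By Talagrand's concentration inequality on the cube [19, Chapter 1], it is below $c\sqrt L/2$ with probability at most $Ce^{-c'L}$.

A maximal $(c\sqrt L/2)$-separated subset of $\{h_\omega\}$ in $L^1$ therefore has at least $e^{c'L}/C$ elements. The divergences between the corresponding $f^\omega$ are at most $2\alpha^2L$. For a small constant $\alpha$, Fano's lemma [25, Chapter 2] gives a maximal $L^1$-risk of at least $c\sigma\sqrt L$. The $L^p$-risk is no smaller.

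*The range (1.1).* Repeat the last argument with $\Psi=0$, and with the $\zeta_\ell$ replaced by a real orthonormal basis of the polynomials of degree at most $L$. Let $S^2$ be the dimension of that space, and take the projection onto it as the filter. The squares of the basis functions sum to $S^2$, so (5.8) holds with $S$ in place of $\sqrt L$. The resulting lower bound is $c\sigma S$. ∎

**Proof of Corollary 1.3.** Part (i) follows from Theorems 1.1 and 1.2, since $\gamma=1$ exactly in the range (1.1).

For (ii), average $K(Ox,Oy)$ over $O\in SO(d+1)$. The average is an invariant kernel $K_\tau$. By convexity, its risk at $f$ is at most the largest risk of $K$ over the rotations of $f$. Thus $\sup_{\mathcal K}\mathcal I(f)$ is at most the infimum in (ii), and Theorem 1.1 applies. ∎

### 5.2. Proofs of the auxiliary results

The second step of the next proof is a dual form of a known argument for convex hulls of small sets; cf. [3].

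**Proof of Lemma 2.1.** Let $\|g\|_2=1$ and $v=v_g$.

*Step 1: for $0<\epsilon\le1$, the set $v(\mathbb S^d)$ has an $\epsilon$-net with at most $C\epsilon^{-5d}$ points.* It suffices to treat a cap of diameter $\pi/2$. Suppose that $2k$ points of the cap have images at mutual distances at least $\epsilon$. Pair them by repeatedly removing a geodesically closest pair. This gives pairs $(x_i,x_i')$ at distances $\vartheta_1\le\dots\le\vartheta_k$.

Put $h=k^{-1/(5d)}$. Fix $\ell$ and consider
$$\Sigma_\ell=\sum_{i=1}^k\langle g,\zeta_{\ell,x_i}-\zeta_{\ell,x_i'}\rangle^2 .$$
By (2.2), the pairs with $\ell\vartheta_i\le h$ contribute at most $kh^2\|P_\ell g\|_2^2$.

By the choice of the pairing, the points of the remaining pairs are all more than $h/\ell$ apart. By volume comparison, the $j$th nearest of them to a given one is at distance at least $chj^{1/d}/\ell$. On the cap, (2.2) and $|G_\ell|\le1$ give $|G_\ell(\cos\vartheta)|\le C(\ell\vartheta)^{-1/2}$. So the Gram matrix of the corresponding $\zeta_{\ell,x}$ has absolute row sums, and hence operator norm, at most
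$$1+C\sum_{j<2k}(hj^{1/d})^{-1/2}\le Ck(hk^{1/d})^{-1/2}=Ckh^2.$$
Thus $\Sigma_\ell\le Ckh^2\|P_\ell g\|_2^2$. Summing over $\ell$ gives $k\epsilon^2\le Ckh^2$, that is, $k\le C\epsilon^{-5d}$.

*Step 2.* The diameter of $\mathcal U(g)$ is at most $2$, so assume $\delta<2$. Put $\epsilon=(\delta/4)^{1/(5d)}$. Let $V$ be the span of an $\epsilon$-net from Step 1, so that $\dim V\le C/\delta$. Let $Q$ be the projection onto $V^\perp$, and write
$$\langle\theta,v(x)\rangle=\langle(I-Q)\theta,v(x)\rangle+\langle\theta,Qv(x)\rangle .$$
The set $Qv(\mathbb S^d)$ lies in the ball of radius $\epsilon$ and inherits the covering bound of Step 1. Dudley's entropy bound [19, Chapter 11] gives
$$\mathrm E\sup_x|\langle Z,Qv(x)\rangle|\le C\epsilon\sqrt{\log(2/\epsilon)}.$$
Applying (E1) to the first term and (E3) to the second,
$$H_\infty(\mathcal U(g),\delta)\le C\big(\delta^{-1}+\delta^{-2+2/(5d)}\big)\log(4/\delta)\le C\delta^{-\beta}.\qquad∎$$

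**Proof of Lemma 3.1.** Take $\tau$ with $\mathcal R(\hat f_\tau,f)\le\mathcal E:=\mathcal I(f)+\sigma$. By Jensen's inequality, $\|f-T_\tau f\|_p\le\mathcal E$.

Fix $x$ and put $K_i=K_\tau(x,X_i)$. Subtract from $\hat f_\tau$ its conditional mean given the design. Jensen's inequality and rotation invariance give
$$\mathrm E\Big|\frac1n\sum_i\varepsilon_iK_i\Big|\le2\mathcal E.$$
Let $Q=n^{-1}(\sum K_i^2)^{1/2}$. Given the design, the sum above has second moment $\operatorname{Var}(\varepsilon_1)Q^2$ and fourth moment at most $CQ^4$. By Hölder's inequality its first absolute moment is at least $cQ$. Therefore $\mathrm EQ\le t:=C\mathcal E$.

Put $h=2nt$. By Markov's inequality, $\Pr(\sum K_i^2\le h^2)\ge1/2$. Hence
$$\big(\mathrm Ee^{-K_1^2/h^2}\big)^n\ge\frac1{2e},\qquad\Pr(|K_1|\le h)^n\ge\frac12 .$$
The truncated kernel $K_\tau\mathbf 1\{|K_\tau|\le h\}$ is invariant, so it equals $K_{\tau'}$ for some filter $\tau'$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the first inequality gives $|\tau'|\le2h/\sqrt n=4\sqrt n\,t$.

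Now restrict $\mathrm EQ$ to the $n$ disjoint events on which exactly one $|K_i|$ exceeds $h$. The second inequality gives $\mathrm E|K_1|\mathbf 1\{|K_1|>h\}\le2t$. As $|f|\le1$, it follows that $\|T_\tau f-T_{\tau'}f\|_\infty\le2t$. So $\tau'$ satisfies (3.1) with $S=C\sqrt n\,\mathcal E$. ∎

**Proof of Lemma 3.2.** The first bound in (3.3) follows from (3.2), because $\|K_\tau\|_\infty\le N(\Lambda)^{1/2}|\tau|$. The second follows from symmetrization and the Khintchine–Kahane inequality in $L^2$, because $\|Y_iK_\tau(\cdot,X_i)\|_2=|Y_i|\,|\tau|$.

For $\Omega_R$ we use Adamczak's inequality [1, Theorem 4]. Let $W=\sup_\psi|\sum_i\psi(U_i)|$, where the $U_i$ are independent and $\psi$ ranges over a countable class of centered functions. Put $w^2=\sup_\psi\sum_i\mathrm E\psi(U_i)^2$, and let $B$ be the sub-exponential norm of $\max_i\sup_\psi|\psi(U_i)|$. Then
$$\Pr(W\ge2\mathrm EW+z)\le e^{-z^2/(4w^2)}+3e^{-cz/B}.$$

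Apply this to $W=\|\xi_\ell\|_2$, the supremum of $|\nu|$ over the unit ball of $\mathcal H_\ell$. Here
$$\mathrm EW\le C\sigma\sqrt{N_\ell},\qquad w\le C\sigma,\qquad B\le C\sqrt{N_\ell}\,(\log n)/n.$$
For $z=\sigma\sqrt{N^*_\ell}$, the probability is at most $e^{-c\sqrt R}+3e^{-c\sqrt n/\log n}$. Since $n\ge R^2$, a union bound over $\ell\le R^{4d}$ completes the proof. ∎

**Proof of Proposition 3.3.** We may assume $r\le1$. Constants may depend on $A$. For each pair $u,u'\in\mathcal F$, with $w=u-u'$, we shall construct a function $\varphi$ such that
$$\|\varphi\|_{p'}\le C\|w\|_p^{p-1},\qquad\int w\varphi\ge c\|w\|_p^p-Cr^p, \tag{5.9}$$
and such that, with the stated probability, simultaneously for all pairs,
$$|\nu(\varphi)|\le Cr(\|w\|_p+r)^{p-1}. \tag{5.10}$$

Assume this is done, and put $\bar\varphi=\varphi/(\|w\|_p+r)^{p-1}$. Let $\hat u$ minimize
$$\Delta(u)=\max_{\bar\varphi}\Big|\hat\mu(\bar\varphi)-\int u\bar\varphi\Big|$$
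over $\mathcal F$. For any $u\in\mathcal F$, the test function of the pair $(\hat u,u)$ gives
$$c\|\hat u-u\|_p-Cr\le\Delta(\hat u)+\Delta(u)\le2\Delta(u)\le C(\|u-f\|_p+r),$$
which proves the claim.

(a) Take $\varphi=|w|^{p-1}\operatorname{sgn}w$. Then (5.9) holds, $\|\varphi\|_2\le\|w\|_p^{p-1}$ and $\|\varphi\|_\infty\le2$. Apply (3.2) with $z=(2A+1)R^2$ and a union bound. Since $r^2\le r^p$, this gives (5.10).

(b) For $k\ge0$, put $t_k=2^kr$ and $H_k=H_\infty(\mathcal F,t_k/4)\le C(D2^{-k})^\beta$. Partition $\mathcal F$ into $e^{H_k}$ cells of diameter at most $t_k/4$, and let $\pi_ku$ be a fixed representative of the cell of $u$. Define
$$w_k=\pi_ku-\pi_ku',\qquad\chi_k=\operatorname{sgn}(w_k)\mathbf 1\{|w_k|>t_k\},\qquad\varphi=\sum_{k\geq 0}t_k^{p-1}\chi_k .$$
There is a $k_*\geq0$ with $2^{k_*}\le CD$ beyond which the partitions have a single cell. So $\chi_k=0$ unless $k\le k_*$ and $t_k<2$. All sums below run over these $k$.

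We have $\|w_k-w\|_\infty\le t_k/2$. Hence $\chi_k\ne0$ implies that $|w|>t_k/2$ and $\chi_k=\operatorname{sgn}w$. Conversely, $|w|>3t_k/2$ implies $\chi_k\neq0$. It follows that
$$|\varphi|\le C|w|^{p-1},\qquad\sum_kt_k^p|\chi_k|\le C|w|^p,\qquad w\varphi\ge c|w|^p\mathbf 1\{|w|>2r\}.$$
This gives (5.9).

As the pair varies, $\chi_k$ takes at most $e^{2H_k}$ values. Apply (3.2) to each of them with
$$z_k=2H_k+(k_*-k)+R^2/D^2.$$
The total probability of failure is at most $4e^{-R^2/D^2}$. Because $p\le4$ and $\beta<2$,
$$\sum_kt_k^{p-2}\frac{z_k}n\le\frac{r^{p-2}}n\sum_{k\le k_*}4^kz_k\le C\frac{r^{p-2}}n(D^2+R^2)\le Cr^p .$$
By the Cauchy–Schwarz inequality and $t_k<2$,
$$|\nu(\varphi)|\le C\sum_kt_k^{p-1}\Big(\sqrt{\|\chi_k\|_1z_k/n}+z_k/n\Big)\le C\big(\|w\|_p^{p/2}r^{p/2}+r^p\big).$$
Since $p\ge2$, this implies (5.10). ∎
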